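\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{gridcode}{Code}
\newcommand{\jj}{\mathrm{j}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\HH}{\mathbb{H}_\alpha}
\newcommand{\pf}{\mathrm{pf}}
\newcommand{\qv}{\mathrm{qv}}
\newcommand{\bw}{\mathrm{bw}}

\begin{document}

\title{Finite Grid Codes: Three Ring-Down Tests Turn a Nyquist Margin into a Damping Guarantee for Decoupled Small-Signal Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how many single-device tests must be added to a Nyquist-envelope grid code before it guarantees the damping of the interconnected system. A \emph{ring-down test} checks that all modes of one device, connected to an infinite bus of given strength, decay at rate at least $\alpha$. We consider the linearized, decoupled frequency and voltage dynamics of quasi-stationary networks with a known bound on the coupling at each bus. On (i) \emph{sufficiency}, we prove that three ring-down tests convert a common Nyquist margin into an explicit decay rate that is independent of topology, network size and device order. Given a high-frequency roll-off bound, finitely many points of each Nyquist plot then certify stability and damping of the frequency dynamics. On (ii) \emph{necessity}, we prove that two tests guarantee no positive damping of the frequency dynamics, even for devices arbitrarily close to a virtual synchronous machine. If strictly passive devices with phase lead at most $30^\circ$ have oscillatory decay rate $\alpha$ at every grid strength, then every network frequency mode with damping ratio below $0.44$ decays faster than $(1-1/\sqrt3)\alpha$, and this constant is optimal. For coupled $2\times2$ devices, almost any nine static tests convert a strict quadratic stability certificate into a mode-free region, with a non-explicit constant. No family of unloaded balanced test grids does so.
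\end{abstract}

\section{Introduction}
\IEEEPARstart{G}{rid} connection procedures examine one device at a time. The device is typically attached to a Th\'evenin equivalent, the decay of its transients is checked, and its frequency response is scanned at finitely many points \cite{chen,bui}. The operator, however, is responsible for the modes of a network that contains many such devices, from different vendors and of unknown dynamic order. It is not evident that finitely many single-device tests say anything about these modes.

The Next-Generation Grid Code (NGGC) of H\"aberle \emph{et al.} \cite{nggc} confines the Nyquist plot of each device to an envelope, and so obtains stability without a device parametrization. Two gaps remain. First, its damping guarantee is qualitative. Its authors note that their passivity index yields neither a damping ratio nor a decay rate for general devices \cite[Remark~3 and Appendix~C]{nggc}. Second, an envelope constrains a continuum of frequencies, which no scan can cover. Both gaps have the same cause: when the order is unknown, nothing limits how quickly a transfer function changes between two samples, or just to the left of the imaginary axis.

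This paper shows that pole locations in three tests supply the missing limit. A device that passes a ring-down test omits one value in a half-plane, and a function that omits three values cannot change quickly. In the decoupled small-signal model of \cite{nggc}, with bounded coupling at each bus, this gives:
\begin{itemize}
\item an explicit decay rate for all oscillatory frequency modes and all voltage modes of NGGC-compliant devices that pass three tests (Theorem~\ref{th:three} and Corollary~\ref{cor});
\item a certificate of frequency stability and damping that needs only finitely many scan points, given a roll-off bound (Theorem~\ref{th:finite}).
\end{itemize}
Both frequency guarantees fail with two tests (Theorem~\ref{th:two}). We also find the exact fraction of the single-device decay rate that lightly damped modes retain under the NGGC phase condition when every grid strength is tested (Theorem~\ref{th:sweep}). Finally, for coupled devices, nine generic tests take the place of three, while unloaded impedance sweeps cannot (Theorems~\ref{th:nine} and~\ref{th:balanced}).

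Decentralized damping certificates for general devices exist \cite{zhu,sun,chen}. They impose inequalities along a contour in the left half-plane, and so need a device model that is valid there. When such a model is available they can be less conservative than our bounds, but Theorem~\ref{th:two} shows that a scan with any nonzero tolerance does not provide one. Root-locus methods give damping ratios for specific controller models \cite{jiang}. Black-box certificates on the imaginary axis \cite{bui,vorobev} establish stability but no decay rate. Our separation step is the standard argument of scale-free stability analysis \cite{lestas,pates}. Worst-case identification interpolates between samples by \emph{assuming} a decay rate and an amplitude bound \cite{helmicki}, and Vinnicombe measures complexity by the speed of a frequency response on the Riemann sphere \cite{vinnicombe}. Here that speed is bounded from pole locations alone. The function theory we use is classical. It has served in control as an obstruction to gain margins and simultaneous stabilization \cite{tannenbaum,blondel}. To our knowledge, its use as a network certificate is new.

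Section~\ref{sec:model} describes the model and the tests, and Section~\ref{sec:cert} states the results. Section~\ref{sec:code} phrases them as grid-code clauses, Section~\ref{sec:case} evaluates an example, and Section~\ref{sec:concl} concludes. The proofs are in the appendices.

\section{Power System Model}\label{sec:model}
\subsection{Small-Signal Network and Device Dynamics}
Each bus $i\in\{1,\dots,n\}$ has a coupling bound $\gamma_i>0$, and $\Gamma=\diag(\gamma_i)$. A network is \emph{admissible} if it is described by a real symmetric matrix $L$ with
\begin{equation}
0\preceq L\preceq 2\Gamma .
\end{equation}
Every weighted Laplacian with $L_{ii}\le\gamma_i$ is admissible.

A \emph{device} is a real rational function $\phi_i=a_i/b_i$, where $a_i,b_i$ are coprime polynomials, $\deg a_i>\deg b_i$, and $0\le\phi_i(0)<\infty$. Its order is arbitrary. The \emph{modes} of the interconnection are the roots of
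\begin{equation}\label{eq:char}
\det\big(\diag(a_i(s))+L\diag(b_i(s))\big).
\end{equation}
We write a mode as $s=-\sigma+\jj\omega$. Its decay rate is $\sigma$ and its damping ratio is $\sigma/|s|$.

\subsection{Frequency and Voltage Channels}
Both channels of \cite{nggc} have this form. In the frequency channel, $\Delta f_i=-D_i^\pf(s)\Delta p_i$ and $\Delta p=(L/s)\Delta f$ with a Laplacian $L$. We assume that $D_i^\pf$ is proper with $D_i^\pf(0)>0$, and set
\begin{equation}
\phi_i(s)=s/D_i^\pf(s).
\end{equation}
On a connected network, $s=0$ is then a simple mode, which represents a common shift of all angles. We use the following NGGC conditions under their original labels:
\begin{align*}
&\text{(1-i)} && D_i^\pf\text{ is stable and strictly proper},\\
&\text{(1-ii)} && \re D_i^\pf(\jj\omega)>0,\quad\omega\ge0,\\
&\text{(1-iii)} && \angle D_i^\pf(\jj\omega)\in[-\pi/2,\pi/6],\quad\omega\ge0,\\
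&\text{(1-viii)} && \re[D_i^\pf(\jj\omega)^{-1}]\ge\eta_\mathrm{f}>0,\quad\omega\ge0.
\end{align*}
Conditions (1-iv)--(1-vii) are upper bounds on $|D_i^\pf|$ above a bandwidth $\omega_\bw$, on $\|D_i^\pf\|_\infty$, on $|D_i^\pf(0)|$, and on $|\lim_{s\to\infty}sD_i^\pf(s)|$.

In the voltage channel, $\Delta|v|_i=-D_i^\qv(s)\Delta q_i$. Let $v_i\in[0.9,1.1]$ be the steady-state voltages, and let $L$ now be the Laplacian of the effective line susceptances. The network matrix of \cite{nggc} equals $\diag(e_i)+\diag(v_i)L$, where $e_i=\sum_{k\ne i}|L_{ik}|(v_i-v_k)$. We therefore set
\begin{equation}\label{eq:phiv}
\phi_i(s)=\big(D_i^\qv(s)^{-1}+e_i\big)/v_i,\qquad\gamma_i=L_{ii}.
\end{equation}
The NGGC stability conditions are (2-i), that $D_i^\qv$ is stable and strictly proper, and (2-ii), that $D_i^\qv(\jj\omega)^{-1}$ is finite with real part above $0.8\,\gamma_i/v_i$ for all $\omega\ge0$.

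\subsection{Device-Level Tests}
Fix $\alpha>0$ and put $\HH=\{s:\re s>-\alpha\}$. A device $\phi=a/b$ \emph{passes the ring-down test at strength} $\lambda\in(0,\infty)$ if $a+\lambda b$ has no root in $\HH$. These roots are its modes against an infinite bus behind a line of weight $\lambda$. For $\lambda=\infty$, an ideal source, $b$ replaces $a+\lambda b$. In both cases the test says that $\phi$ omits the value $-\lambda$ on $\HH$.

A scan at frequency $\omega$ returns $W_i(\jj\omega)$, where $W_i=1+\phi_i/\gamma_i$. For $\beta\in[0,\pi]$ define
\begin{equation}
h_\beta(w)=\frac{2\cos\beta\,\im w+\sin\beta\,(|w|^2-1)}{1+|w|^2},
\end{equation}
with $h_\beta(\infty)=\sin\beta$. The devices have \emph{margin} $\theta\in(0,\pi/2]$ \emph{at} $\omega$ if there is a common $\beta$ such that
\begin{equation}
h_\beta(W_i(\jj\omega))\ge\sin\theta\quad\text{for all }i.
\end{equation}
The set $\{h_\beta>0\}$ is a hemisphere of the unit Riemann sphere, and $\arcsin h_\beta$ is the signed distance to its boundary. The choice $\beta=0$ is a passivity condition in the frequency channel, and $\beta=\pi/2$ is a gain condition.

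\section{Device-Level Certification Methods}\label{sec:cert}
\subsection{Damping Certification Criteria}
\begin{theorem}[Three tests suffice]\label{th:three}
Fix $0<\ell_1<\ell_2<\ell_3\le\infty$ with $\ell_1\le2$. There is a constant $C\ge9/2$, depending only on this triple, with the following property. Suppose that every device $i$ passes the ring-down tests at $\ell_1\gamma_i$, $\ell_2\gamma_i$ and $\ell_3\gamma_i$. Then, on every admissible network:
\begin{enumerate}
\item[(a)] If the devices have margin $\theta$ at one frequency $\omega$, there is no mode in the disc
\begin{equation}\label{eq:disc}
|s-\jj\omega|<\alpha\big(1-e^{-\theta/C}\big).
\end{equation}
\item[(b)] If they have a positive margin at every $\omega>0$, every nonzero mode has negative real part.
\end{enumerate}
For the triples $(1,2,\infty)$ and $(\frac12,\frac43,3)$ one can take $C=9/2$.
\end{theorem}

The passivity index now has a quantitative meaning. For $\tau>0$ put
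\begin{equation}\label{eq:R}
R(\omega)=\alpha\Big(1-\exp\big(-\tfrac1C\arctan(\tau\omega)\big)\Big).
\end{equation}

\begin{corollary}\label{cor}
Let the devices pass the three tests of Theorem~\ref{th:three}, and let the network be admissible.
\begin{enumerate}
\item[(a)] In the frequency channel, suppose that
\begin{equation}\label{eq:index}
\re[D_i^\pf(\jj\omega)^{-1}]\ge\tau\gamma_i\quad\text{for all }i
\end{equation}
and all $\omega>0$. Then every mode with $\omega>0$ has $\sigma\ge R(\omega)$.
\item[(b)] In the voltage channel, suppose that (2-i) and (2-ii) hold and $C=9/2$. Then every mode has $\sigma>\alpha/10$.
\end{enumerate}
\end{corollary}

Condition (1-viii) gives \eqref{eq:index} with $\tau=\eta_\mathrm{f}/\max_i\gamma_i$. For $\tau\omega\ll1$ the guaranteed value of $\sigma/\omega$ is about $\alpha\tau/C$. For $\tau\omega\gg1$ the guaranteed decay rate is a fixed fraction of $\alpha$. The proofs are in Appendix~\ref{app:three}.

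\begin{remark}
A scan error reduces $\theta$ by at most its size in the spherical metric. The ring-down hypothesis is less forgiving: it concerns all modes of the test system, including those with small residues, which a noisy record cannot exclude. It can be established by an eigenvalue report in which the vendor discloses only the slowest decay rate in each test.
\end{remark}

\subsection{Certification from Finitely Many Measurements}
The disc \eqref{eq:disc} also extends along the imaginary axis, so it covers frequencies that were never scanned. Put $r=\alpha/C$ and $\mu=r\tau/2$, and define
\begin{equation}\label{eq:grid}
\omega_0=r\sqrt\mu/4,\qquad\omega_{k+1}=\omega_k+R(\omega_k),
\end{equation}
stopping at the first index $M$ with $\omega_M\ge\omega_\bw$.

\begin{theorem}[Finite certificate]\label{th:finite}
In the frequency channel, suppose that every device passes the three tests of Theorem~\ref{th:three}, satisfies \eqref{eq:index} at $\omega=0,\omega_0,\dots,\omega_M$, and has the roll-off
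\begin{equation}\label{eq:roll}
|D_i^\pf(\jj\omega)|\le\omega/(4\gamma_i)\quad\text{for }\omega\ge\omega_\bw.
\end{equation}
Then, on every admissible network, every nonzero mode has negative real part, and every mode with $\omega>0$ has $\sigma\ge R(\omega)/2$. Moreover,
\[
M=O\big(\mu^{-1}\log(1/\mu)+\omega_\bw/\alpha\big),
\]
with a constant that depends only on $C$.
\end{theorem}

Neither open-loop stability nor passivity between the samples is assumed. The roll-off \eqref{eq:roll}, a form of (1-iv), is prior knowledge and is not verified by the samples. The proof is in Appendix~\ref{app:finite}.

\subsection{Necessity of the Third Test}
\begin{theorem}[Two tests do not suffice]\label{th:two}
Let $D_0=1/(ms+d)$, with $m,d>0$, be a frequency controller that passes the ring-down tests at $0<\lambda_1<\lambda_2\le\infty$. Take any other strength $\lambda_0\in(0,\infty)$, any nonreal $s_0\in\HH$ with $\re s_0\ne0$, and any $\epsilon>0$. There is a strictly proper real rational controller $D$ that passes both tests, such that two copies of $D$ joined by a line of weight $\lambda_0/2$ have the mode $s_0$, and $|D^{-1}-D_0^{-1}|\le\epsilon$ holds
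\begin{enumerate}
\item[(a)] on the closed right half-plane, if $\re s_0<0$;
\item[(b)] at $\omega=0$, at any prescribed finite set of frequencies, and at all $\omega\ge\omega_\bw$, if $\re s_0>0$.
\end{enumerate}
\end{theorem}

The network is admissible when $\lambda_0\le2\gamma_i$. If $D_0$ meets the limits in (1-iv)--(1-viii) strictly and $\epsilon$ is small, the controller in (a) satisfies all eight NGGC frequency conditions. Those conditions and two tests therefore guarantee no positive damping. Similarly, (b) shows that Theorem~\ref{th:finite} with two tests would not even give stability.

\begin{remark}\label{rem:tight}
With three tests, Corollary~\ref{cor}(a) has the right order in $\alpha\tau$. For each triple there is a constant $c$ such that, for all sufficiently small $\alpha\tau$, some admissible two-bus system satisfies its hypotheses and has a mode with $\sigma\le cR(\omega)$. This and Theorem~\ref{th:two} are proved in Appendix~\ref{app:two}.
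\end{remark}

\subsection{Exact Damping under a Complete Sweep}
A device \emph{passes the sweep} if, for every $\lambda\in(0,\infty)$, the polynomial $a+\lambda b$ has no nonreal root in $\HH$. Real roots are exempt because a very weak line always produces a slow real frequency mode.

\begin{theorem}[Exact inherited fraction]\label{th:sweep}
Let $0<\psi<\pi/2$ and
\begin{equation}
\kappa(\psi)=1-\tan(\pi/8+\psi/4).
\end{equation}
In the frequency channel, suppose that every device satisfies (1-i) and (1-ii), has $\angle D_i^\pf(\jj\omega)\le\psi$ for $\omega\ge0$, and passes the sweep. Then, for every real symmetric $L\succeq0$, every mode with $\omega>0$ satisfies
\begin{equation}
\sigma>\min\{\kappa(\psi)\alpha,\ \omega/2\}.
\end{equation}
No larger constant can replace $\kappa(\psi)$, even for two buses whose devices also satisfy (1-iv)--(1-viii) with arbitrarily prescribed positive limits.
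\end{theorem}

Condition (1-iii) is the case $\psi=\pi/6$, for which
\[
\kappa=1-1/\sqrt3\approx0.423 .
\]
No coupling bound is needed here. Since $\kappa(\psi)\to0$ as $\psi\to\pi/2$, a passivity index alone preserves no fixed fraction of $\alpha$ when the coupling is unbounded. The phase condition, which \cite{nggc} uses for its average-mode estimates, is what protects damping in that case. The proof is in Appendix~\ref{app:sweep}.

\subsection{Coupled Devices and General Networks}
Now let each device be a real rational $\nu\times\nu$ matrix $\Phi_i=A_iB_i^{-1}$, with right coprime polynomial factors. For $\nu=2$ it may map $(\Delta\delta_i,\Delta\ln|v|_i)$ to $-(\Delta p_i,\Delta q_i)$, where $\delta_i$ is the voltage angle, and it may include inner loops. Its \emph{graph} is the $\nu$-dimensional subspace
\[
\mathcal G_i(s)=\{(B_i(s)\xi,A_i(s)\xi):\xi\in\mathbb C^\nu\}.
\]
The network is any rational matrix $N(s)$, so it may be lossy, loaded and dynamic. Away from the poles of $N$, the modes are the zeros of $\det(\diag(A_i)+N\diag(B_i))$. A device passes the ring-down test with $K\in\mathbb R^{\nu\times\nu}$ if $\det(A_i+KB_i)$ has no zero in $\HH$.

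A \emph{certificate with margin $\epsilon>0$ at $\omega$} consists of Hermitian matrices $\Pi_i$ with $\|\Pi_i\|\le1$ such that
\begin{align}
\zeta^*\Pi_i\zeta&\ge\epsilon\|\zeta\|^2 &&\text{for all }\zeta\in\mathcal G_i(\jj\omega),\label{eq:dev}\\
\textstyle\sum_i\zeta_i^*\Pi_i\zeta_i&\le0 &&\text{if }\zeta_i=(x_i,-[N(\jj\omega)x]_i).\label{eq:net}
\end{align}
Strict small-gain and passivity conditions, with or without multipliers, have this form; see \cite{vorobev,hallinan} for certificates of this type.

\begin{theorem}[Nine tests for $\nu=2$]\label{th:nine}
For Lebesgue-almost every list of $2\nu^2+1$ real test matrices there is a constant $C_K$, depending only on the list, with the following property. If every device passes these tests and there is a certificate with margin $\epsilon$ at $\omega$, then no mode satisfies both
\[
|s-\jj\omega|<\alpha\big(1-e^{-\epsilon/(4C_K)}\big),\quad\|N(s)-N(\jj\omega)\|\le\epsilon/4 .
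\]
\end{theorem}

The second inequality involves only the operator's own network model, and it is automatic for a quasi-stationary network. The tests can be realized with lines and loads. A quasi-stationary line of admittance $g-\jj b$ that carries $P+\jj Q$ from a terminal at voltage $v$ to an ideal source has
\[
K=v^2(bI+gJ)+\begin{bmatrix}-Q&P\\P&Q\end{bmatrix},\quad J=\begin{bmatrix}0&1\\-1&0\end{bmatrix}.
\]
A constant-power load at the terminal lets $P$ and $Q$ vary while the operating point of the device stays fixed. These benches fill an open subset of $\mathbb R^{2\times2}$, so almost any nine of them qualify.

Varying only the impedance is not enough. Call a test grid \emph{unloaded and balanced} if it has the form $k_1(s)I+k_2(s)J$.

\begin{theorem}[Impedance sweeps do not suffice]\label{th:balanced}
Let $\Phi$ be a diagonal $2\times2$ device. Let $s_0$ be nonreal with $-\alpha<\re s_0<0$, and suppose that the diagonal entries of $\Phi(s_0)$ are finite, nonzero and distinct. For every unloaded line $K_0=bI+gJ\ne0$ and every $\epsilon>0$, there is a real rational matrix $U$, with $U(0)=I$ and $\|U-I\|\le\epsilon$ on the closed right half-plane, such that:
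\begin{enumerate}
\item[(a)] $\Phi$ and $U^{-1}\Phi U$ have the same modes in $\HH$ against every unloaded balanced test grid;
\item[(b)] joined by the line $K_0$, they have the mode $s_0$.
\end{enumerate}
\end{theorem}

Thus exact decoupling is a real assumption in Theorem~\ref{th:three}. Cross-coupling that is negligible on the imaginary axis need not be negligible to its left. Both theorems are proved in Appendix~\ref{app:mimo}.

\section{Finite Grid Code}\label{sec:code}
For the decoupled model, the results give the following clauses. The operator publishes $\alpha$, $\tau$, $\omega_\bw$ and the bounds $\gamma_i$ of each channel, and uses $C=9/2$.

\begin{gridcode}[Frequency damping]
A unit with the roll-off \eqref{eq:roll} shall pass the ring-down tests at $\gamma_i/2$, $4\gamma_i/3$ and $3\gamma_i$. It shall satisfy \eqref{eq:index} in steady state and at the frequencies \eqref{eq:grid}.
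\end{gridcode}

\begin{gridcode}[Voltage damping]
A unit that satisfies (2-i) and (2-ii) shall pass the ring-down tests for \eqref{eq:phiv} at $\gamma_i/2$, $4\gamma_i/3$ and $3\gamma_i$.
\end{gridcode}

If all units comply, oscillatory frequency modes have $\sigma\ge R(\omega)/2$ and voltage modes have $\sigma>\alpha/10$. The frequency guarantee survives line outages and the connection of further compliant units, as long as $L_{ii}\le\gamma_i$ continues to hold.

\section{Case Study}\label{sec:case}
The following numbers are evaluations of the formulas, not simulations. Measure frequency in per unit and take $\gamma_i=1000$, which corresponds to a coupling reactance of about $0.31$~pu at $50$~Hz. Let $\alpha=5\,\mathrm{s}^{-1}$, $\tau=0.1$~s and $\omega_\bw=10\pi$~rad/s. These requirements are feasible: $D^\pf=1/(10s+100)$ meets Code~1 and passes the sweep.

Table~\ref{tab} lists the guarantees of Corollary~\ref{cor}(a). They hold for any number of devices of any order that pass the three tests and satisfy \eqref{eq:index} at all frequencies.

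\begin{table}[h]
\centering
\caption{Guaranteed modal damping, rounded down.}\label{tab}
\begin{tabular}{l||c|c|c|c}
\toprule
Modal frequency $\omega$ (rad/s)&2&5&10&15\\\hline
Decay rate $R(\omega)$ ($\mathrm{s}^{-1}$)&0.21&0.48&0.80&0.98\\
Damping ratio (\%)&10.6&9.7&7.9&6.5\\
\bottomrule
\end{tabular}
\end{table}

For the finite certificate, $\omega_0>0.065$~rad/s. Since $R$ is concave and increasing, $R(\omega)\ge0.08\min\{\omega,10\}$. Hence \eqref{eq:grid} reaches $10$~rad/s in at most $66$ steps and $\omega_\bw$ in at most $27$ more. Fewer than $100$ scan points per device therefore certify stability and half of the tabulated decay rates.

If the devices satisfy (1-i)--(1-iii) and pass the sweep, Theorem~\ref{th:sweep} gives $\sigma>\min\{2.11,\omega/2\}$. With only two ring-down tests, the guarantee at each tabulated frequency is zero.

\section{Conclusion}\label{sec:concl}
In the decoupled small-signal model with bounded coupling, three ring-down tests turn the NGGC passivity index into a damping guarantee for devices of arbitrary order, and two do not. Given a roll-off bound, the same tests reduce the frequency-domain condition to finitely many measurements. Under a complete sweep and the NGGC phase condition, the worst-case fraction of the decay rate that lightly damped modes retain is exactly $1-1/\sqrt3$.

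We do not claim that the constant $9/2$ is optimal, or that nine tests are necessary for coupled devices. Our proof of Theorem~\ref{th:nine} gives no value for $C_K$. An explicit value for a practical list of benches would make that theorem usable as a grid-code clause.

\appendices
\section{Proof of the Damping Certification Criteria}\label{app:three}
We use the spherical metric $2|dw|/(1+|w|^2)$ and the sharp form of Landau's theorem \cite{hempel,jenkins}: if $f$ is holomorphic in the unit disc and omits $0$ and $1$, then
\begin{equation}\label{eq:landau}
|f'(0)|\le2|f(0)|\big(\big|\log|f(0)|\big|+A_0\big),\quad A_0=4.376\ldots
\end{equation}

\begin{lemma}\label{lem:speed}
There is a constant $C$, as described in Theorem~\ref{th:three}, such that every device passing the three tests satisfies
\begin{equation}\label{eq:speed}
\frac{2|W'(s)|}{1+|W(s)|^2}\le\frac{C}{\re s+\alpha},\qquad s\in\HH.
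\end{equation}
\end{lemma}
\begin{proof}
On $\HH$, $W$ omits the three values $1-\ell_k$. Let the M\"obius map $T$ send them to $0,1,\infty$, and put $F=T\circ W$. A conformal map from the disc onto $\HH$ that sends $0$ to $s$ has derivative of modulus $2(\re s+\alpha)$ at $0$. With $t=|\log|F(s)||$, \eqref{eq:landau} gives
\[
\frac{2|F'(s)|}{1+|F(s)|^2}\le\frac{A_0+t}{\cosh t}\cdot\frac1{\re s+\alpha}.
\]
Since $t\le\frac19+\frac94t^2$ and $A_0+\frac19<\frac92$, we have $A_0+t\le\frac92\cosh t$. Take $C$ to be $9/2$ times the spherical Lipschitz constant of $T^{-1}$, which is finite and at least $1$. For the two listed triples, $T(w)=-w$ and $T(w)=(1-2w)/(2+w)$, respectively. Both are rotations of the sphere.
\end{proof}

\begin{lemma}\label{lem:sep}
If $h_\beta(W_i(s))>0$ for some $\beta\in[0,\pi]$ and all $i$, then $s$ is not a mode of any admissible network.
\end{lemma}
\begin{proof}
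Suppose that $\xi\ne0$ is a null vector of the matrix in \eqref{eq:char}. Put $x_i=\sqrt{\gamma_i}\,b_i\xi_i$ and $y_i=x_i+a_i\xi_i/\sqrt{\gamma_i}$. Then
\[
y=(I-\Gamma^{-1/2}L\Gamma^{-1/2})x .
\]
This matrix is a real symmetric contraction, so $\im x^*y=0$ and $\|y\|\le\|x\|$. Whenever $\xi_i\ne0$, coprimeness gives $(x_i,y_i)\ne0$ and $y_i/x_i=W_i(s)$. Hence
\begin{align*}
0&<\textstyle\sum_ih_\beta(W_i(s))\,(|x_i|^2+|y_i|^2)\\
&=2\cos\beta\,\im x^*y+\sin\beta\,(\|y\|^2-\|x\|^2)\le0,
\end{align*}
a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:three}]
(a) For $|s-\jj\omega|<\alpha$, integrating \eqref{eq:speed} along the segment from $\jj\omega$ to $s$ gives
\begin{equation}\label{eq:dist}
\operatorname{dist}\big(W_i(s),W_i(\jj\omega)\big)\le C\log\frac{\alpha}{\alpha-|s-\jj\omega|}.
\end{equation}
In the disc \eqref{eq:disc} this is less than $\theta$. All $W_i(s)$ therefore remain in $\{h_\beta>0\}$, and Lemma~\ref{lem:sep} applies.

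(b) The matrices $L_t=(1-t)\ell_1\Gamma+tL$, $0\le t\le1$, are admissible. Since $\deg a_i>\deg b_i$, the degree and leading coefficient of \eqref{eq:char} do not depend on $t$, so the modes move continuously. At $t=0$ they have negative real part, by the first test. By Lemma~\ref{lem:sep} and conjugate symmetry, no nonzero mode ever lies on the imaginary axis. For $t<1$, zero is not a mode, because $\diag(\phi_i(0))+L_t\succ0$. Thus all modes have negative real part for $t<1$, and the claim follows at $t=1$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
(a) By \eqref{eq:index}, $\im W_i(\jj\omega)\ge\tau\omega$. For $\beta=\arctan(\tau\omega)$, the numerator of $h_\beta(W_i)$ is at least $2\sin\beta+\sin\beta(|W_i|^2-1)$, so $h_\beta(W_i)\ge\sin\beta$. The devices thus have margin $\arctan(\tau\omega)$ at $\omega$. Theorem~\ref{th:three}(b) gives $\sigma>0$, and Theorem~\ref{th:three}(a) gives $\sigma\ge R(\omega)$.

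(b) Since $e_i\ge(v_i-1.1)\gamma_i$, condition (2-ii) gives
\[
\frac{\re\phi_i(\jj\omega)}{\gamma_i}\ge\frac{0.8}{v_i^2}-\frac{1.1}{v_i}+1\ge\frac{0.8}{1.21}>0.66 .
\]
In particular $\phi_i(0)>0$. Also $|W_i(\jj\omega)|>1.66$, so $h_{\pi/2}(W_i)>0.467>\sin0.48$ at every $\omega\ge0$. Apply Theorem~\ref{th:three} and use $1-e^{-0.48/4.5}>0.1$.
\end{proof}

\section{Proof of the Finite Certificate}\label{app:finite}
We have $W_i(0)=1$ and $W_i'(0)\ge\tau$. Lemma~\ref{lem:speed} at $s=0$ gives $\tau\le C/\alpha$, that is, $\mu\le1/2$. Consequently $R(0)=0$ and $0<R'\le2\mu\le1$.

We claim that the values $W_i(s)$ lie in a common hemisphere $\{h_\beta>0\}$ whenever $s=-\sigma+\jj\omega$ with $\omega>0$ and $|\sigma|<R(\omega)/2$. The case $\sigma=0$ then gives stability by Theorem~\ref{th:three}(b), and Lemma~\ref{lem:sep} gives the decay rate.

\subsubsection{High frequencies}
For $\omega\ge\omega_M$, \eqref{eq:roll} gives $|W_i(\jj\omega)|\ge3$. Thus $h_{\pi/2}(W_i)\ge4/5$, and the devices have margin $\pi/4$. By concavity, $\alpha(1-e^{-\pi/(4C)})\ge R(\omega)/2$. The claim follows from \eqref{eq:dist}.

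\subsubsection{Sampled band}
Let $\omega\in[\omega_k,\omega_{k+1}]$, and let $\omega'$ be the nearer endpoint. Then $|\omega-\omega'|\le R(\omega')/2$, so $R(\omega)\le\frac32R(\omega')$. Hence
\[
|s-\jj\omega'|^2\le(\tfrac14+\tfrac9{16})R(\omega')^2<R(\omega')^2 .
\]
The devices have margin $\arctan(\tau\omega')$ at $\omega'$, so the claim follows from \eqref{eq:dist}.

\subsubsection{Low frequencies}
Put $F=(W_i-1)/(W_i+1)$, which differs from $W_i$ by a rotation of the sphere and has $F(0)=0$. For $|s|<r$, \eqref{eq:dist} bounds the distance from $F(s)$ to $0$ by
\[
C\log\frac{C}{C-1}\le\frac{C}{C-1}\le\frac97<\frac\pi2 .
\]
So $|F|<1$ there, and $F=\sum_{k\ge1}f_k(s/r)^k$ with real coefficients, $|f_k|\le1$ and $f_1=rW_i'(0)/2\ge\mu$.

Let $\omega\le\omega_0$. Then $|\sigma|\le\mu\omega$, so $\varrho=|s|/r$ satisfies $\varrho^2\le5\mu/64$ and $\varrho<0.2$. Using $|\im z^k|\le k|z|^{k-1}|\im z|$,
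\begin{align*}
\frac r\omega\im F(s)&\ge\mu-\frac{2|\sigma|}{r}-\sum_{k\ge3}k\varrho^{k-1}\\
&\ge\mu-2\mu\varrho-5\varrho^2\ge0.2\mu .
\end{align*}
Hence $\im W_i(s)>0$, which is the claim with $\beta=0$.

\subsubsection{Number of samples}
We have $R(\omega)\ge c\,\alpha\min\{1,\tau\omega\}$, where $c>0$ depends only on $C$. Below $1/\tau$, the sequence \eqref{eq:grid} starts at $\tau\omega_0=\mu^{3/2}/2$ and grows by a factor of at least $1+c\alpha\tau=1+2cC\mu$ per step. Above $1/\tau$, it grows by at least $c\alpha$ per step. This gives the bound on $M$.\hfill$\square$

\section{Proof of the Necessity Results}\label{app:two}
For a rational function $g$ with complex coefficients, write $g^\dagger(s)=\overline{g(\bar s)}$.

\begin{lemma}\label{lem:unit}
Let $\mathcal K$ be a closed, conjugation-symmetric subset of the closed right half-plane with $\mathbb C\setminus\mathcal K$ connected. Let $s_0\in\HH\setminus\mathcal K$ be nonreal, let $w_1,w_2\in\mathbb C\setminus\{0\}$, and let $\epsilon>0$. There is a rational function $E$ without zeros or poles in $\HH$ such that $E(0)=1$, $E(s_0)=w_1$, $E(\bar s_0)=w_2$, and
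\begin{equation}\label{eq:E}
|(E(s)-1)/s|\le\epsilon(1+|s|)^{-5}\quad\text{on }\mathcal K .
\end{equation}
If $w_2=\bar w_1$, then $E$ can be chosen real.
\end{lemma}
\begin{proof}
In the variable $1/(s+2\alpha)$, the set $\mathcal K\cup\{\infty,s_0\}$ is compact with connected complement. By Runge's theorem there are polynomials $q_l$ in this variable that tend to $1$ at $s_0$ and uniformly to $0$ on $\mathcal K$. Let $g$ be the multiple of $q_l\,s(s-\bar s_0)/(s+2\alpha)^6$ with $g(s_0)=1$. Then $g(\bar s_0)=0$, and $(1+|s|)^5|g/s|$ is as small as we wish on $\mathcal K$ when $l$ is large.

Fix logarithms of $w_1$ and $w_2$, conjugate to each other if $w_2=\bar w_1$. For an integer $k\ge1$ put
\[
E=\big(1+(w_1^{1/k}-1)g+(w_2^{1/k}-1)g^\dagger\big)^k .
\]
This function has the required values, and it is real in the conjugate case. Let $\Lambda$ bound $k|w_1^{1/k}-1|$ and $k|w_2^{1/k}-1|$ for all $k$. Then
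\[
|E-1|\le\exp\big(\Lambda(|g|+|g^\dagger|)\big)-1 ,
\]
so a sufficiently large $l$ gives \eqref{eq:E} for every $k$. With $l$ fixed, $g$ and $g^\dagger$ are bounded on $\HH$. Hence $E$ has no zero there when $k$ is large.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:two}]
Let $\mathcal K$ be the set in (a) or (b), together with its conjugate. It satisfies the hypotheses of Lemma~\ref{lem:unit}. Put $\phi_0=ms^2+ds$ and $T(w)=(w+\lambda_1)/(w+\lambda_2)$, or $T(w)=w+\lambda_1$ if $\lambda_2=\infty$. A device $\phi$ passes both tests exactly when $T\circ\phi$ has no zero or pole in $\HH$.

Choose a real $E$ from Lemma~\ref{lem:unit}, with tolerance $\epsilon'$ and
\[
E(s_0)=T(-\lambda_0)/T(\phi_0(s_0)).
\]
Define $\phi$ by $T\circ\phi=E\cdot(T\circ\phi_0)$, and put $D=s/\phi$. Then $\phi$ passes both tests and $\phi(s_0)=-\lambda_0$. The two-bus Laplacian has the eigenvalue $\lambda_0$, so $s_0$ is a mode. For finite $\lambda_2$,
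\[
\phi-\phi_0=\frac{(E-1)(\phi_0+\lambda_1)(\phi_0+\lambda_2)}{\lambda_2-\lambda_1-(E-1)(\phi_0+\lambda_1)} .
\]
For $\lambda_2=\infty$, $\phi-\phi_0=(E-1)(\phi_0+\lambda_1)$. In both cases \eqref{eq:E} shows that $D^{-1}-D_0^{-1}=(\phi-\phi_0)/s$ is $O(\epsilon')$ uniformly on $\mathcal K$ and vanishes at infinity. Hence $D$ is strictly proper, and a small $\epsilon'$ completes the proof.
\end{proof}

\begin{proof}[Proof of Remark~\ref{rem:tight}]
Take $\gamma_i=1$ and an untested strength $\lambda_0\in(0,2)$. The function
\[
y(s)=\lambda_0s+\frac{s^2+1}{(s+1)^2}
\]
is positive real, with $\re y(\jj\omega)=(1-\omega^2)^2/(1+\omega^2)^2$. For $\lambda>0$, the function $sy+\lambda$ can therefore vanish in the closed right half-plane only at $\pm\jj$, and it does so only for $\lambda=\lambda_0$. Its finite poles are at $-1$.

By continuity of roots, there is $\alpha_*>0$ such that $\phi=s(y+\tau)$ passes the three tests with rate $\alpha_*$ for all small $\tau$. It also satisfies \eqref{eq:index}. Since $(sy)'(\jj)=\jj(2\lambda_0+1)$, two copies joined by a line of weight $\lambda_0/2$ have a mode at
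\[
\jj-\frac{\tau}{2\lambda_0+1}+O(\tau^2).
\]
At this mode $R(\omega)\sim\alpha_*\tau/C$, so $\sigma/R(\omega)$ stays bounded. Rescaling time gives any $\alpha$ and leaves $\alpha\tau$ unchanged.
\end{proof}

\section{Proof of the Exact Sweep Bound}\label{app:sweep}
Rescale time so that $\alpha=1$, and put $t=\tan(\pi/8+\psi/4)\in(0,1)$. The map $z=s(s+2)$ sends the quadrant $\mathcal Q=\{\re s>-1,\ \im s>0\}$ conformally onto the upper half-plane. Let $\Theta=\arg z\in(0,\pi)$. Its boundary values are $0$ on $(0,\infty)$ and $\pi$ elsewhere, apart from the points $0$ and $\infty$. Also $\Theta(\jj\omega)=\pi-\arctan(2/\omega)$.

\subsection{Lower Bound}
By the sweep, $\phi_i$ omits $(-\infty,0)$ on $\mathcal Q$. Being an open map, it also omits $0$ and $\infty$. So $\arg\phi_i\in(-\pi,\pi)$ is harmonic on $\mathcal Q$. It has boundary value $0$ on $(0,\infty)$, since (1-i) and (1-ii) give $\re D_i^\pf>0$ in the closed right half-plane. By the maximum principle for bounded harmonic functions,
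\[
u_i:=\Theta-\arg\phi_i\in[0,2\pi).
\]
The phase condition gives
\begin{equation}\label{eq:uaxis}
u_i(\jj\omega)\le\pi/2+\psi-\arctan(2/\omega).
\end{equation}

Suppose that $s=-\sigma+\jj\omega$ is a mode with $\omega>0$ and $\sigma\le\min\{1-t,\omega/2\}$. Then $s\in\mathcal Q$, and for some $x\ne0$,
\begin{equation}\label{eq:tell}
\textstyle\sum_i\phi_i(s)|x_i|^2+x^*Lx=0 .
\end{equation}
Dividing by $s$ and taking real parts excludes $\re s\ge0$, so $\sigma>0$. If $u_i(s)<\pi$ for all $i$, the nonzero terms of \eqref{eq:tell} have arguments in $(\Theta-\pi,\Theta]$ and cannot sum to zero. Hence some $u=u_i$ has $u(s)\ge\pi$, and then $0<u<2\pi$ throughout $\mathcal Q$.

The function $u$ is the imaginary part of a holomorphic map into a strip, whose hyperbolic density is
\[
\frac1{2\sin(u/2)}=\frac{d}{du}\log\tan\frac u4\ \ge\frac12 .
\]
The hyperbolic density of $\mathcal Q$ at $\xi-1+\jj\omega$ is $\sqrt{\xi^{-2}+\omega^{-2}}$. We have $\log\tan(u/4)\ge0$ at $s$. At $\jj\omega$, \eqref{eq:uaxis} gives $\log\tan(u/4)\le\log t-\frac12\arctan(2/\omega)$. The Schwarz--Pick lemma on the horizontal segment between these points yields
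\begin{align*}
\log\frac1t+\frac12\arctan\frac2\omega&\le\int_{1-\sigma}^1\sqrt{\xi^{-2}+\omega^{-2}}\,d\xi\\
&\le\log\frac1{1-\sigma}+\min\Big\{\frac\sigma\omega,\frac1{4\omega^2}\Big\},
\end{align*}
because the integrand is at most $\xi^{-1}+\min\{\omega^{-1},\xi/(2\omega^2)\}$. By the assumption on $\sigma$,
\[
\arctan(2/\omega)\le\min\{1,1/(2\omega^2)\}.
\]
This is impossible, since $\arctan(2/\omega)\ge\min\{1,1/\omega\}\arctan2$ and $\arctan2>1$.

\subsection{Optimality}
Fix $\sigma\in(1-t,1)$ and $h\in(1-\sigma,t)$. For large $\Omega$ define
\[
S(s)=\frac{(s+1)^2+(\Omega-h)^2}{(s+1)^2+(\Omega+h)^2},\qquad D_2^\pf=\frac{S^2}{s+2}.
\]
Then $\phi_2=z/S^2$, and $D_2^\pf$ satisfies (1-i). Since $S=(z+p)/(z+q)$ with $0<p<q$, we have $0<\arg S<\Theta$ on $\mathcal Q$. Thus $|\arg\phi_2|<\Theta<\pi$, and the device passes the sweep.

At $s=\xi-1+\jj\omega$ we have $\arg S=\chi(\omega-\Omega)-\chi(\omega+\Omega)$, where
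\[
\chi(y)=\arctan\frac{y+h}\xi-\arctan\frac{y-h}\xi .
\]
The function $\chi$ is positive, tends to $0$ at $\pm\infty$, and has maximum $\chi(0)=2\arctan(h/\xi)$. As $\Omega\to\infty$, it follows that
\[
\arg\phi_2(\jj\omega)\ge\begin{cases}\pi/2-o(1),&0<\omega\le\Omega/2,\\ \pi-4\arctan h-o(1),&\omega\ge\Omega/2,\end{cases}
\]
uniformly in $\omega$. Since $4\arctan h<\pi/2+\psi$, both bounds exceed $\pi/2-\psi$ for large $\Omega$. Together with $\arg\phi_2<\pi$ and $D_2^\pf(0)>0$, this gives (1-ii) and the phase condition.

At $s_0=-\sigma+\jj\Omega$, $2\arg S$ tends to $4\arctan(h/(1-\sigma))>\pi$. For large $\Omega$, the argument of $-S^2$ at $s_0$ therefore lies in $(0,\Theta)$. So $-S^2=c_1+c_2z$ at $s_0$ for some $c_1,c_2>0$. Take $D_1^\pf=c_1/(s+2)$, which satisfies all the hypotheses. Then
\[
\phi_1(s_0)^{-1}+\phi_2(s_0)^{-1}+c_2=0,
\]
so $s_0$ is a mode of the two devices joined by a line of weight $1/c_2$. Its decay rate can be arbitrarily close to $1-t$, and is less than $\Omega/2$.

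Finally, multiplying $\phi_1$, $\phi_2$ and the line weight by one large constant changes neither the modes nor the hypotheses. It enforces (1-iv)--(1-vii). It also enforces (1-viii), because each $\re[D_i^\pf(\jj\omega)^{-1}]$ is positive and continuous, with a positive limit at infinity.\hfill$\square$

\section{Proofs for Coupled Devices}\label{app:mimo}
\subsection{Proof of Theorem~\ref{th:nine}}
Following \cite{martin}, regard $s\mapsto\mathcal G_i(s)$ as a holomorphic curve in the Grassmannian $X$ of $\nu$-planes in $\mathbb C^{2\nu}$. This is a compact manifold of dimension $d=\nu^2$, embedded in projective space by Pl\"ucker coordinates. By the Cauchy--Binet formula, $\det(A+KB)$ is a linear form $P_K$ in these coordinates. Passing the test $K$ means that the curve avoids the zeros of $P_K$ on $\HH$.

\subsubsection{Generic tests}
For a fixed point of $X$, the polynomial $K\mapsto P_K$ is not identically zero, since the planes $\ker[K\ I]$ with complex $K$ are dense in $X$. So for almost every real $K$, the form $P_K$ vanishes identically on no component of a given subvariety of $X$, and imposing $P_K=0$ lowers its dimension. By induction and Fubini's theorem, almost every list of $2d+1$ tests gives forms $P_1,\dots,P_{2d+1}$ of which no $d+1$ have a common zero on $X$. Fix such a list.

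\subsubsection{Bounded speed}
We claim that the holomorphic maps from the unit disc to $X$ that avoid the zeros of all $P_k$ have uniformly bounded Fubini--Study derivative at $0$. This is a known Picard-type principle \cite{green,eremenko}, and we include a proof.

Suppose the claim fails. Brody's lemma \cite{brody} then gives a nonconstant holomorphic curve $\mathbb C\to X$ with bounded derivative, which is a locally uniform limit of reparametrizations of such maps. Write it in homogeneous coordinates as a nowhere vanishing entire vector $G$. By Hurwitz's theorem, each $P_k(G)$ is either zero-free or identically zero, and at most $d$ vanish identically. Divide $G$ by a zero-free one, so that $P_1(G)=1$, say. A curve with bounded derivative has order at most two. By Hadamard's theorem, each zero-free $P_k(G)$ thus equals $e^{p_k}$ with a polynomial $p_k$.

By compactness of $X$, there is $c>0$ such that at every point all $|P_k(G)|$ are at most $\|G\|/c$, and at most $d$ are below $c\|G\|$. Hence at least $d+1$ are comparable to $\|G\|$.

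Group the $p_k$ into classes modulo additive constants. Along all but finitely many rays from $0$, $|\re(p_k-p_l)|\to\infty$ whenever $p_k$ and $p_l$ are in different classes. On each such ray one class dominates, and it must have at least $d+1$ members. Only one class can be that large, so the same class dominates on all these rays. But the real part of a nonconstant polynomial tends to $+\infty$ on one open set of rays and to $-\infty$ on another. So there is only one class, and all $p_k$ are constant. Then $G$ is bounded, hence constant, a contradiction.

As in \eqref{eq:dist}, it follows that the Fubini--Study distance between $\mathcal G_i(s)$ and $\mathcal G_i(\jj\omega)$ is at most
\[
C_K\log\frac\alpha{\alpha-|s-\jj\omega|}.
\]
The cosine of this distance is the product of the cosines of the principal angles. The same bound therefore holds for the largest principal angle.

\subsubsection{Separation}
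For unit vectors $\zeta,\zeta'$ whose spans meet at angle $\vartheta$, the trace norm of $\zeta\zeta^*-\zeta'\zeta'^*$ is $2\sin\vartheta$. So a Hermitian form of norm at most $1$ differs on them by at most $2\sin\vartheta$.

Let $s$ satisfy both inequalities of the theorem. The principal angles are then below $\epsilon/4$, so \eqref{eq:dev} gives $\zeta^*\Pi_i\zeta>\frac\epsilon2\|\zeta\|^2$ for nonzero $\zeta\in\mathcal G_i(s)$. If $s$ is a mode, there is $x\ne0$ with $\zeta_i=(x_i,-[N(s)x]_i)\in\mathcal G_i(s)$ for all $i$. Replacing $N(s)$ by $N(\jj\omega)$ changes the stacked vector $\zeta$ by at most $\frac\epsilon4\|\zeta\|$. Thus \eqref{eq:net} gives $\sum_i\zeta_i^*\Pi_i\zeta_i\le\frac\epsilon2\|\zeta\|^2$, a contradiction.\hfill$\square$

\subsection{Proof of Theorem~\ref{th:balanced}}
Apply Lemma~\ref{lem:unit} on the closed right half-plane with $E(s_0)=w$ and $E(\bar s_0)=1$, where $w\ne0$ is chosen below. The matrix
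\[
U=\frac{E+E^\dagger}2\,I+\frac{E-E^\dagger}{2\jj}\,J
\]
is real rational, and it equals $\diag(E,E^\dagger)$ in the eigenbasis $(1,\pm\jj)/\sqrt2$ of $J$. So $U(0)=I$ and $\|U-I\|\le\epsilon$ on the closed right half-plane. Both $U$ and $U^{-1}$ are holomorphic on $\HH$ and commute with every unloaded balanced grid $K$.

If $\Phi=AB^{-1}$, the pair $(U^{-1}B,U^{-1}A)$ spans the graph of $U^{-1}\Phi U$ on $\HH$. Moreover,
\[
\det(U^{-1}A+KU^{-1}B)=\det(A+KB)/\det U ,
\]
which proves (a).

In the same basis, $Z=\Phi(s_0)^{-1}$ has equal diagonal entries $z_+$ and equal off-diagonal entries $z_-$. Here $z_-\ne0$, because the diagonal entries of $\Phi(s_0)$ are distinct. Also $K_0^{-1}=\diag(k_+,k_-)$ and $U(s_0)=\diag(w,1)$. The two-bus system has the mode $s_0$ if the loop matrix $Z+U^{-1}ZU+K_0^{-1}$ is singular at $s_0$. Its determinant is
\[
(2z_++k_+)(2z_++k_-)-z_-^2\,(2+w+w^{-1}).
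\]
Since $w+w^{-1}$ takes every complex value, some $w\ne0$ makes this vanish. This proves (b).\hfill$\square$

\end{document}
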